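\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\VV}{\mathbb V}
\newcommand{\OO}{\mathcal O}
\newcommand{\PP}{\mathcal P}
\newcommand{\NN}{\mathcal N}
\newcommand{\GG}{\mathcal G}
\newcommand{\RR}{\mathcal R}
\newcommand{\WW}{\mathcal W}
\newcommand{\JJ}{\mathscr J}
\newcommand{\DD}{\mathscr D}
\newcommand{\LL}{\mathscr L}
\newcommand{\Ham}{\mathscr H}
\newcommand{\XX}{\mathscr X}
\newcommand{\YY}{\mathscr Y}
\newcommand{\TT}{\mathscr T}
\newcommand{\QQ}{\mathscr Q}
\newcommand{\tg}{\mathbf t}
\newcommand{\dd}{\,\mathrm d}

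\begin{document}

\title[Hidden convexity in the optimal control of planar flows]{Hidden convexity in the optimal control of two dimensional flows at vanishing viscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the optimal control of the two dimensional Navier--Stokes and convective Brinkman--Forchheimer equations, with absorption exponent $1$, $2$ or $3$, in a smooth bounded domain with no-slip walls. The initial velocity is smooth and the control acts on the whole domain. The cost consists of tracking terms, the squared $L^2$ norm of the control, and the enstrophy with weight $\gamma$. We let $\gamma\to0$, with the viscosity and the Forchheimer coefficient of order $o(\gamma)$. For every time horizon and data of any size, the optimal values converge to the value of a convex problem, which we identify together with its dual. Away from the initial time, the optimal controls asymptotically obey an affine feedback law with a scalar gain. A smooth extremal of the inviscid problem is globally optimal if and only if it is locally optimal in the $L^2$ norm of the control, and this holds if and only if a scalar Riccati equation has a solution on $(0,T]$. The proofs use thin fast jets, which store kinetic energy and can be rerouted at negligible cost. The same jets show that, in a domain without continuous rotational symmetry, any two smooth states of an ideal fluid with equal energy can be joined, in a sufficiently long time, by a force that is arbitrarily small in $L^1_tL^2_x\cap L^2_tL^2_x$.
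\end{abstract}

\keywords{convective Brinkman--Forchheimer equations, optimal control, inviscid limit, relaxation, global optimality}
\subjclass[2020]{49J45, 49K20, 49N15, 35Q31, 76D55}
\maketitle

\section{Introduction}

The convective Brinkman--Forchheimer (CBF) equations add the drag of a porous medium to the Navier--Stokes equations (NSE). In a smooth bounded domain $\OO\subset\R^2$, with velocity $u$, pressure $\pi$, forcing $f$ and control $U$, they read
\begin{equation}\label{cbf}
\left\{\begin{aligned}
&\partial_tu-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta|u|^{r-1}u+\nabla\pi=f+U,\\
&\nabla\cdot u=0,\qquad u|_{\partial\OO}=0,\qquad u(0)=u_0 .
\end{aligned}\right.
\end{equation}
Here $\mu>0$, $\alpha,\beta\ge0$ and $r\in\{1,2,3\}$. The NSE are the case $\alpha=\beta=0$. Writing $\|\cdot\|$ for the $L^2(\OO)$ norm, we minimize
\begin{equation}\label{cost}
\JJ(u,U)=\frac12\int_0^T\big(\|u-u_d\|^2+\gamma\|\nabla u\|^2+\kappa\|U\|^2\big)\dd t+\frac12\|u(T)-u^f\|^2 .
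\end{equation}

We begin with what is known about this problem. For the NSE it goes back to \cite{AT}; see also \cite{Fu}, and \cite{TW} for local second order conditions. For the CBF equations, Mohan \cite{Mo} established existence of optimal controls and the maximum principle. Three dimensional problems and a verification theorem are treated in \cite{KC,GM}. The problem is not convex, and \cite{Mo} takes up the two resulting questions: when is the optimal control unique, and when is an extremal a global minimizer? Uniqueness is obtained there for small $T$. Global optimality is characterized by an inequality that has to be checked against every admissible pair.

In this work we solve the global problem in the high Reynolds number regime
\begin{equation}\label{regime}
\gamma\to0,\qquad (\mu+\beta)/\gamma\to0,
\end{equation}
for smooth $u_0$, fixed $\alpha$ and $\kappa$, and no restriction on $T$ or on the size of the data. The optimal values converge to the value of a convex problem, whose state is a mean flow together with a single number, the energy of the fluctuations. The optimal controls satisfy
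\[
\kappa U+p(t)+m(t)u\to0\quad\text{in }L^2((t_0,T)\times\OO)\text{ for every }t_0>0,
\]
where the field $p$ and the scalar $m$ come from a concave maximization problem. Moreover, let $u$ be a smooth extremal of the inviscid problem with adjoint state $q$, and let $S$ denote the symmetric gradient. Then $u$ is globally optimal exactly when the solution of
\begin{equation}\label{ric}
m'=\frac{m^2}{\kappa}+2\alpha m-1+2\,|S(q-mu)|_\infty,\qquad m(T)=1,
\end{equation}
exists on $(0,T]$. If it exists on $[0,T]$, all viscous optimal controls converge to the same limit. If it blows up at a positive time, $u$ is not even locally optimal.

Convex formulations of the Euler equations have a considerable history. Measure-valued solutions \cite{DM} obey linear constraints. Our relaxed equations are a controlled version of them, and are close to the dissipative and energy-variational solutions of \cite{Li,EL}. Brenier \cite{Br} introduced a concave maximization problem for the Euler equations, which was extended in \cite{ASZ}. Our dual problem is of this type, with an extra multiplier for the energy balance as in the background method \cite{DC}. Such functionals readily give lower bounds, and the difficulty is to show that the bound is sharp. Convex integration approximates measure-valued solutions by weak solutions \cite{SW}; see \cite{Co} for a recent related result. This is not enough here, since the usual smooth approximations have forces that are small only in negative norms, whereas \eqref{cost} charges the $L^2$ norm. The closest result in that norm known to us is due to Shnirelman \cite{Sh}, who showed that parallel flows of equal energy and momentum can be carried into each other by arbitrarily small forces.

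Our main tool is a closed jet of speed $\lambda\gg1$ and thickness $\lambda^{-2}$. It carries finite energy and exerts on the surrounding fluid a force that stays bounded in $L^2$ after the pressure is removed. We show that it can be poured from one closed curve onto another in time $O(1/\lambda)$ by a force of size $O(1)$. Its energy can therefore be moved and reoriented at no cost in the limit. The use of thin jets is inspired by Mikado flows \cite{DS}. Rapid switching with a temporal corrector is a classical device (cf.\ \cite{AS}), and the wall is treated by Kato's corrector \cite{Ka}.

Section \ref{s2} fixes the setting and introduces the relaxed problem. In Section \ref{s3} we realize relaxed paths by smooth flows (Theorem \ref{real}), and deduce a version of Shnirelman's theorem for general smooth flows in domains without continuous rotational symmetry (Theorem \ref{steer}). The inviscid limit, the duality and the feedback law are in Section \ref{s4} (Theorem \ref{main}). The last section proves the criterion \eqref{ric} (Theorem \ref{jacobi}).

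\section{Mathematical Formulation}\label{s2}

\subsection{Function spaces}
The domain $\OO\subset\R^2$ is bounded and connected, with $C^\infty$ boundary. Let $\mathcal V$ be the space of divergence free fields in $C_c^\infty(\OO;\R^2)$, and let $\HH$ and $\VV$ be its closures in $L^2$ and $H_0^1$. We write $(\cdot,\cdot)$ for the $L^2$ inner product, $\PP$ for the orthogonal projection onto $\HH$, and $B(u)=\PP(u\cdot\nabla u)$.

For $p\in\HH$ put $Sp=\frac12(\nabla p+\nabla p^{\top})$. Let $|Sp|_\infty$ be the essential supremum of its operator norm, equal to $+\infty$ if $Sp$ is not a bounded function. Since $Sp$ is trace free, its eigenvalues are $\pm|Sp|$. By Korn's inequality,
\begin{equation}\label{korn}
\|p\|_{L^\infty}+\|p\|_{W^{1,4}}\le C(\|p\|+|Sp|_\infty).
\end{equation}

\subsection{The viscous and the inviscid problems}
\begin{hypothesis}\label{hyp}
We have $T,\kappa>0$, $\alpha\ge0$, $r\in\{1,2,3\}$, $f,u_d\in L^2(0,T;\HH)$, $u^f\in\HH$ and $u_0\in\VV\cap C^\infty(\overline\OO)$.
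\end{hypothesis}
For each $U\in L^2(0,T;\HH)$, the system \eqref{cbf} has a unique weak solution $u\in C([0,T];\HH)\cap L^2(0,T;\VV)$, and this solution satisfies the energy equality \cite[Section 2]{Mo}. We call $(u,U)$ an \emph{admissible pair}.

A \emph{smooth flow} is a divergence free field $u\in C^\infty([0,T]\times\overline\OO)$ tangent to $\partial\OO$. Set
\[
\NN(u)=\partial_tu+B(u)+\alpha u .
\]
A smooth flow solves the inviscid equation with the control $\NN(u)-f$. Let $\JJ_0(u)$ be the cost \eqref{cost} with this control and $\gamma=0$. The \emph{inviscid value} is
\[
J_*=\inf\{\JJ_0(u):\ u\text{ is a smooth flow},\ u(0)=u_0\}.
\]

\subsection{The force exerted by a loop}
A \emph{loop} is a smooth simple closed curve of positive curvature whose convex hull lies in $\OO$. Let $\Gamma$ be a loop with interior $\Omega$, unit tangent $\tg$ and curvature vector $\mathbf k$. Let $\tilde k$ be a smooth extension of its curvature. If $p$ is smooth and divergence free near $\overline\Omega$, then
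\begin{equation}\label{loop}
-\int_\Omega\nabla\tilde k\cdot p=\int_\Gamma\mathbf k\cdot p=-\int_\Gamma\tg\cdot(Sp)\tg .
\end{equation}
Hence $G_\Gamma=-|\Gamma|^{-1}\PP(1_\Omega\nabla\tilde k)\in\HH$ does not depend on the extension. It is continuous in $\HH$ under $C^4$ perturbations of $\Gamma$, and it vanishes for circles. Let $\GG$ be the closed convex hull in $\HH$ of the fields $G_\Gamma$, where $\Gamma$ runs over the loops that are ellipses.

\begin{lemma}\label{supp}
For every $p\in\HH$, we have $\sup_{G\in\GG}(G,p)=|Sp|_\infty$.
\end{lemma}
\begin{proof}
Let $p_\varepsilon$ be a mollification of $p$. By \eqref{loop}, the number $-|\Gamma|^{-1}\int_\Gamma\tg\cdot(Sp_\varepsilon)\tg$ tends to $(G_\Gamma,p)$. This gives the inequality ``$\le$''. The same number is an average of $(G_{\Gamma-y},p)$ over $|y|\le\varepsilon$, so it is at most the supremum $c$ in the statement. Shrink the ellipse to a point and then flatten it along a unit vector $e$. We get $-e\cdot(Sp_\varepsilon)e\le c$ at distance greater than $\varepsilon$ from $\partial\OO$. Thus $|Sp_\varepsilon|\le c$ there, and we let $\varepsilon\to0$.
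\end{proof}

\subsection{The relaxed problem}
\begin{definition}
A \emph{relaxed path} is a triple $x=(u,\rho,G)$, where $u$ is a smooth flow, $\rho:[0,T]\to[0,\infty)$ is Lipschitz with $\rho(0)=0$, and $G:[0,T]\to\GG$ is measurable with $\rho^2G\in L^\infty(0,T;\HH)$. Its controls are
\begin{equation}\label{rel}
U=\NN(u)+\rho^2G-f,\qquad \sigma=\rho'+\alpha\rho-\rho\,(G,u),
\end{equation}
and its cost is $\JJ_{\rm rel}(x)=\TT(x)+\frac\kappa2\int_0^T(\|U\|^2+\sigma^2)\dd t$, where
\[
\TT(x)=\frac12\int_0^T\big(\|u-u_d\|^2+\rho^2\big)\dd t+\frac12\big(\|u(T)-u^f\|^2+\rho(T)^2\big).
\]
\end{definition}
One should think of $\rho$ as the $L^2$ norm of a fluctuation, of $\rho^2G$ as the divergence of its Reynolds stress, and of $\sigma$ as the part of the control that acts on it.

Let $\XX$ be the set of relaxed paths for which $u-u_0$ has compact support in $(0,T]\times\OO$. We identify a path with the triple $(u,E,Z)$, where
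\[
E=\tfrac12(\|u\|^2+\rho^2),\qquad Z=B(u)+\rho^2G .
\]
In these variables \emph{$\XX$ is convex}. Indeed, by Lemma \ref{supp} and the Hahn--Banach theorem, the conditions $2E\ge\|u\|^2$ and $Z-B(u)\in\rho^2\GG$ are equivalent to
\[
(Z,p)+\int_\OO u\cdot(I+Sp)u\le2E\quad\text{for all }p\in\HH\text{ with }|Sp|_\infty\le1 .
\]
Each of these constraints is convex. For a convex combination of two paths we have $\rho^2=a\rho_1^2+(1-a)\rho_2^2+a(1-a)\|u_1-u_2\|^2$, so $\rho$ is again Lipschitz and vanishes at $0$. Finally, \eqref{rel} gives the energy balance
\begin{equation}\label{bal}
(U,u)+\rho\sigma=E'+2\alpha E-(f,u).
\end{equation}

\section{Realization of Relaxed Paths}\label{s3}

The main result of this section is that smooth flows can imitate every relaxed path, with no additional force.

\begin{theorem}\label{real}
Let $(u,\rho,G)$ be a relaxed path. There are smooth divergence free fields $w_n$, compactly supported in $(0,T]\times\OO$, such that
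\begin{enumerate}
\item[(i)] $\|w_n(t)\|\to\rho(t)$ and $\|w_n(t)\|_{L^1}\to0$, uniformly in $t$;
\item[(ii)] the fields $F_n=\NN(u+w_n)-\NN(u)-\rho^2G$ tend weakly to $0$ in $L^2(0,T;\HH)$, and $(\|F_n\|-|\sigma|)_+\to0$ in $L^2(0,T)$.
\end{enumerate}
If $\rho(T)=0$, the $w_n$ can be taken to vanish near $t=T$ as well.
\end{theorem}

Expanding the squares in the cost, we obtain from (i) and (ii)
\begin{equation}\label{upper}
\limsup_{n\to\infty}\JJ_0(u+w_n)\le\JJ_{\rm rel}(u,\rho,G).
\end{equation}
We first treat paths that use one loop at a time.

\subsection{A single jet}
\begin{lemma}\label{jet}
Let $u$ be a smooth flow. Let $\rho\in C^\infty[0,T]$ be positive on $(0,T)$, with $\rho(0)=0$. Let $0=t_0<\dots<t_N=T$ and $c_0,\dots,c_N\in\OO$. On each $[t_k,t_{k+1}]$, let $\Gamma(t)$ be a family of loops transported by $u$, each enclosing $c_k$ and $c_{k+1}$. Suppose that $\Gamma(t_k-)$ and $\Gamma(t_k+)$ are disjoint for $0<k<N$. Then the conclusion of Theorem \ref{real} holds for $G(t)=G_{\Gamma(t)}$.
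\end{lemma}

\begin{proof}
We construct a field $w$ depending on a large parameter $\lambda$. Constants are independent of $\lambda$. Put $D_u=\partial_t+u\cdot\nabla$, $D=D_u+w\cdot\nabla$, and
\[
\RR(w)=D_uw+w\cdot\nabla w+w\cdot\nabla u+\alpha w,
\]
so that $\NN(u+w)-\NN(u)=\PP\RR(w)$.

\smallskip\noindent\textbf{Step 1: Coordinates.}
Let $\Xi_{t,\tau}$ be the flow of $u$ from time $\tau$ to time $t$. Choose smooth functions $\tau(t)$ and $c(t)$ that equal $t_k$ and $c_k$ near $t_k$. For $t\in[t_k,t_{k+1}]$, let $\tau(t)$ stay in this interval and $c(t)$ in the segment $[c_k,c_{k+1}]$. Define coordinates $s\in\R/2\pi\mathbb Z$ and $\theta\ge0$ on $\OO$ by
\[
x=\Xi_{t,\tau(t)}\big(c(t)+\sqrt{2\theta}\,(\cos s,\sin s)\big).
\]
They are smooth away from the pole $\theta=0$ and preserve area. With $\nabla^\perp=(-\partial_2,\partial_1)$,
\begin{equation}\label{pb}
\nabla^\perp\psi\cdot\nabla\phi=\psi_\theta\phi_s-\psi_s\phi_\theta .
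\end{equation}
For $t$ near any $t_k$, we have $D_us=D_u\theta=0$.

A \emph{track} is a smooth graph $\theta=g(t,s)>0$ transported by $u$. The curves $\Gamma(t)$ form tracks, because $\Gamma(\tau(t))$ is convex and encloses $c(t)$. On a track, define the following functions of $(t,s)$:
\[
\ell=|\nabla(\theta-g)|,\qquad \tg=\ell^{-1}\nabla^\perp(\theta-g),\qquad b=D_us .
\]
The arc length element is $\ell\dd s$, and the length is $L=\int\ell\dd s$. In the area preserving coordinates $(s,\theta-g)$, the field $(D_us,D_u(\theta-g))$ is divergence free, and its second component vanishes on the track. Therefore
\begin{equation}\label{drift}
D_u(\theta-g)=-(\theta-g)\,\partial_sb+O(|\theta-g|^2).
\end{equation}
For functions of $(t,s)$, the symbol $\partial_t$ is taken at fixed $s$.

\smallskip\noindent\textbf{Step 2: The form of the jet.}
Let $\eta=\lambda^{-5}$. Let $M$ be smooth and convex, with $M(y)=y_+$ for $|y|\ge\eta$ and $M''\le C/\eta$. Given tracks $g_1\le g_2$, thicknesses $h_i(t,s)\ge0$ and speeds $V_i(t,s)$, set
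\[
y_1=g_1,\quad y_2=g_1+h_1,\quad y_3=g_2+h_1,\quad y_4=g_2+h_1+h_2,
\]
\begin{equation}\label{psi}
\psi=\sum_{j=1}^4a_jM(\theta-y_j),\qquad (a_1,a_2,a_3,a_4)=(V_1,-V_1,V_2,-V_2).
\end{equation}
The \emph{strips} are $\Sigma_i=\{y_{2i-1}<\theta<y_{2i}\}$, and the \emph{edge set} is $\mathcal E=\bigcup_j\{|\theta-y_j|\le\eta\}$. When there is only one strip, we keep the first two terms of \eqref{psi} and drop the index $i$.

The function $\psi$ vanishes near the pole and equals $\sum_iV_ih_i$ above the last edge. Let $\bar\psi(t)$ be the mean of $\sum_iV_ih_i$ over $s$. Fix $\zeta\in C_c^\infty(\OO)$ equal to $1$ near the convex hulls of all the $\Gamma(t)$, and define
\[
w=\nabla^\perp\big(\zeta\,(\psi-\bar\psi)\big).
\]
The choices made in the next two steps satisfy, together with all $s$-derivatives,
\begin{equation}\label{size}
h_i=O(\lambda^{-2}),\quad \partial_th_i=O(\lambda^{-1}),\quad \partial_tV_i=O(\lambda),\quad \ell_iV_i=\lambda\rho(t)+O(1).
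\end{equation}
The total area of the strips is always $\lambda^{-2}$.

\smallskip\noindent\textbf{Step 3: Transport.}
Between the times $t_k$ we use one strip on the track $\Gamma(t)$. For a large constant $C_0$, choose a smooth nondecreasing function $\vartheta(t)$ with $|\vartheta'|\le C$ and $|\vartheta''|\le C\lambda$. We require $\vartheta=t_k$ for $|t-t_k|\le C_0/\lambda$, and $\vartheta(t)=t$ at distance at least $2C_0/\lambda$ from all the $t_k$. Define $h$ and $V$ by
\begin{equation}\label{hold}
h=\lambda^{-2}\,\frac{\ell}{L}(\vartheta(t),s)+\lambda^{-3}h_*(t,s),\qquad
(b+V)h=\lambda^{-1}\frac{\rho}{L}(\vartheta(t))-\int_0^s\partial_th\dd s' .
\end{equation}
Here $h_*$ is a smooth function, chosen below, which has zero mean in $s$ and vanishes near the $t_k$. Since $\int h\dd s=\lambda^{-2}$, the function $V$ is periodic, and
\begin{equation}\label{mass}
\partial_th+\partial_s\big((b+V)h\big)=0 .
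\end{equation}
On the intervals where $\vartheta(t)=t$, expansion of \eqref{hold} gives
\[
\ell V=\lambda\rho+v_0-\rho Lh_*/\ell+O(\lambda^{-1}),\qquad v_0=-\ell b-L\int_0^s\partial_t(\ell/L)\dd s' .
\]
By \eqref{loop}, the equation
\begin{equation}\label{vstar}
\ell^{-1}\partial_sv_*+\tg\cdot(Su)\tg=-(G_{\Gamma(t)},u)
\end{equation}
has a periodic solution $v_*$. We normalize it by $\int(v_0-v_*)\ell\dd s=0$. Fix a smooth $\chi:[0,T]\to[0,1]$ that vanishes near the $t_k$, and put $h_*=\chi\,\ell\,(v_0-v_*)/(\rho L)$. On the same intervals,
\begin{equation}\label{speed}
\ell V=\lambda\rho+v_*+(1-\chi)(v_0-v_*)+O(\lambda^{-1}),
\end{equation}
and this expansion may be differentiated in $t$ and $s$.

For $|t-t_k|\le C_0/\lambda$, formula \eqref{hold} reduces to the \emph{frozen strip}
\begin{equation}\label{frozen}
V=\lambda\rho(t_k)/\ell(t_k,s),\qquad h=\lambda^{-2}\ell(t_k,s)/L(t_k).
\end{equation}
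In particular $w=0$ near $t=0$, and also near $t=T$ if $\rho(T)=0$.

\smallskip\noindent\textbf{Step 4: Transfer.}
Let $0<k<N$. Within the window $|t-t_k|<C_0/\lambda$, we must pass from the frozen strip on the old track $g^-$ to the frozen strip on the new track $g^+$. In this window tracks are graphs independent of $t$, and $g^+-g^-$ does not vanish.

Fix a smooth nondecreasing function $K$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $K'\le C\min(K,1-K)^{9/10}$. The usual step function built from $e^{-1/t}$ has this property. Use it to build a smooth function $\varphi:\R/2\pi\mathbb Z\to[0,1]$ that equals $0$ on one arc and $1$ on another, with $|\varphi'|\le C\min(\varphi,1-\varphi)^{9/10}$. We go from $g^-$ to $g^-+\varphi(g^+-g^-)$, and then to $g^+$. It is thus enough to transfer the frozen strip between two tracks $g_1\le g_2$ which coincide on an arc, say near $s=0$, and satisfy $|\partial_s(g_2-g_1)|\le C(g_2-g_1)^{9/10}$.

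For $i=1,2$ and $0\le s\le2\pi$, put
\[
\nu_i(s)=\frac{\rho(t_k)}{\ell_i(t_k,s)},\qquad T_i(s)=\int_0^s\frac{\dd s'}{\nu_i},\qquad P_i=T_i(2\pi).
\]
To go from $g_1$ to $g_2$, starting at a time $t_*$, define
\[
Q_1(\xi)=\frac1{P_1P_2}\int_0^{P_2}\big(1-K(\xi-\xi')\big)\dd\xi',\qquad
Q_2(\xi)=\frac1{P_1P_2}\int_0^{P_1}K(\xi-\xi')\dd\xi',
\]
\[
V_i=\lambda\nu_i,\qquad h_i=\lambda^{-2}\nu_i^{-1}\,Q_i\big(\lambda(t-t_*)-T_i(s)\big).
\]
To go from $g_2$ to $g_1$, interchange $K$ and $1-K$. In both cases,
\begin{equation}\label{mass2}
\partial_th_i+\partial_s(V_ih_i)=0\quad(0<s<2\pi),\qquad
\sum_iQ_i(\xi)=\sum_iQ_i(\xi-P_i).
\end{equation}
The second identity holds because the two differences $Q_i(\xi)-Q_i(\xi-P_i)$ equal $\pm(P_1P_2)^{-1}\int_0^{P_1}\!\int_0^{P_2}K'(\xi-\xi'-\xi'')\dd\xi'\dd\xi''$, with opposite signs.

On the common arc we have $V_1=V_2$ and $y_2=y_3$. There \eqref{psi} involves the thicknesses only through $h_1+h_2$, which is smooth across $s=0$ by the second identity. So $\psi$ is smooth, and the total area is conserved. For $t\le t_*$, formula \eqref{psi} is exactly the frozen strip on the initial track. For $t\ge t_*+(1+P_1+P_2)/\lambda$, it is exactly the frozen strip on the final track. If $C_0$ is large, both transfers fit into the window, and $w$ is smooth on $[0,T]\times\overline\OO$.

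The bounds \eqref{size} hold because $|t-t_k|\le C_0/\lambda$. Jensen's inequality gives $|Q_i'|\le CQ_i^{9/10}$. Hence the three gaps $h_1$, $g_2-g_1$ and $h_2$ satisfy
\begin{equation}\label{flat}
|\partial_s(y_{j+1}-y_j)|\le C(y_{j+1}-y_j)^{9/10}\qquad(0<s<2\pi).
\end{equation}

\smallskip\noindent\textbf{Step 5: The edge set.}
Differentiating \eqref{psi} and using \eqref{size}, we find $|w|\le C\lambda$ and
\begin{equation}\label{edge}
|\RR(w)|\le C\lambda^2+C\lambda\sum_jM''(\theta-y_j)\,|D(\theta-y_j)|\quad\text{on }\mathcal E .
\end{equation}
During transport the two edges are disjoint. By \eqref{pb} and \eqref{drift}, on the first edge $D(\theta-y_1)=O(\lambda\eta)$. On the second edge, \eqref{mass} gives
\[
D(\theta-y_2)=-\partial_th-\partial_s\big((b+V)h\big)+O(\lambda\eta+\lambda^{-4})=O(\lambda^{-4}).
\]
Thus $|\RR(w)|\le C\lambda^2$ on $\mathcal E$. Since $|\mathcal E|\le C\lambda^{-5}$, we get $\|1_{\mathcal E}\RR(w)\|\le C\lambda^{-1/2}$.

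During a transfer, \eqref{mass2} says that $\partial_ty_j+\sum_{l<j}\partial_s\big(a_l(y_j-y_l)\big)=0$ for each $j$. Combining this with \eqref{pb}, we obtain
\begin{align*}
D(\theta-y_j)={}&-\sum_l\partial_sa_l\,\big[M(\theta-y_l)-(y_j-y_l)_+\big]\\
&-\sum_la_l\,\big[M'(\theta-y_l)-1_{\{l<j\}}\big]\,\partial_s(y_j-y_l).
\end{align*}
Let $|\theta-y_j|\le\eta$. The first sum is $O(\lambda\eta)$. Only indices with $|y_j-y_l|\le2\eta$ contribute to the second, so it is $O(\lambda\eta^{9/10})$ by \eqref{flat}. Thus $|\RR(w)|\le C\lambda^{5/2}$ on $\mathcal E$, and $\|1_{\mathcal E}\RR(w)\|\le C$.

\smallskip\noindent\textbf{Step 6: The rest of the residual.}
Outside the strips and $\mathcal E$, the function $\psi$ equals $0$, $V_1h_1$ or $V_1h_1+V_2h_2$. There $w=O(\lambda^{-1})$ and $\RR(w)=O(1)$. During transport, \eqref{hold} shows that $Vh-\bar\psi=O(\lambda^{-2})$, with time derivative $O(\lambda^{-1})$. In that case $\RR(w)=O(\lambda^{-1})$ in this region.

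In $\Sigma_i\setminus\mathcal E$, put $z_i=\nabla^\perp(V_i(\theta-g_i))$. Then $w=z_1$ in the first strip, and $w=z_2+\nabla^\perp((V_1-V_2)h_1)$ in the second. Hence $\RR(w)=\RR(z_i)+O(1)$. The gradient of $\RR(z_i)$ is $O(\lambda^2)$, and the strip lies within $O(\lambda^{-2})$ of its track. Up to a further $O(1)$, we may therefore evaluate $\RR(z_i)$ on the track, where $z_i=v_i\tg$ with $v_i=\ell_iV_i$. Split this value as $F_i^\parallel\tg+F_i^\perp\nabla(\theta-g_i)$, with coefficients depending on $(t,s)$. Since the track is transported by $u$,
\begin{equation}\label{comp}
\begin{aligned}
F_i^\parallel&=D_uv_i+\alpha v_i+v_i\big(\ell_i^{-1}\partial_sv_i+\tg\cdot(Su)\tg\big)=O(\lambda),\\
F_i^\perp\nabla(\theta-g_i)&=\lambda^2\rho^2\mathbf k+O(\lambda),
\end{aligned}
\end{equation}
and these bounds may be differentiated in $s$. Extending the two terms from $\Sigma_i\setminus\mathcal E$ to $\Sigma_i$ produces an error $O(\lambda^{-1/2})$ in $L^2$.

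The tangential term is bounded in $L^2$, because the strips have area at most $\lambda^{-2}$. The large part of the normal term is a gradient. Indeed, let
\[
\Pi=\sum_iF_i^\perp\,\big[(\theta-y_{2i-1})_+-(\theta-y_{2i})_+\big].
\]
This function is Lipschitz on $\OO$, also across $s=0$ during a transfer, since $F_1^\perp=F_2^\perp$ on the common arc. Thus $\PP\nabla\Pi=0$. By \eqref{size} and \eqref{comp}, the field
\begin{equation}\label{normal}
\sum_i1_{\Sigma_i}F_i^\perp\nabla(\theta-g_i)-\nabla\Pi
\end{equation}
is bounded pointwise. We conclude that $\PP\RR(w)$ is bounded in $\HH$, uniformly in $t$ and $\lambda$.

Now fix $t\notin\{t_0,\dots,t_N\}$ and let $\lambda\to\infty$. For large $\lambda$ we are in the situation of \eqref{speed}. The field \eqref{normal} converges almost everywhere, so the projected normal term converges strongly in $\HH$. The measures $\lambda^21_\Sigma\dd x$ converge to normalized arc length on $\Gamma(t)$. By \eqref{comp} and \eqref{loop}, the limit is $\rho^2G_{\Gamma(t)}$. Consequently,
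\[
\PP\RR(w)=\rho^2G_{\Gamma(t)}+\PP(1_\Sigma F^\parallel\tg)+o(1)\quad\text{in }\HH .
\]
From \eqref{vstar}, \eqref{speed} and \eqref{comp},
\[
\lambda^{-1}F^\parallel\to\sigma+(1-\chi)\,\rho\,\ell^{-1}\partial_s(v_0-v_*)\quad\text{uniformly in }s .
\]
So $1_\Sigma F^\parallel\tg$ tends weakly to zero, and its norm is at most $|\sigma|+C(1-\chi)+o(1)$, with $C$ independent of $\chi$. Dominated convergence in $t$, followed by a diagonal argument as $\chi\to1$ in $L^2(0,T)$, gives (ii).

Finally, $|w|=\lambda\rho+O(1)$ in the strips off $\mathcal E$, $|w|\le C\lambda$ on $\mathcal E$, and $|w|\le C/\lambda$ elsewhere. This gives (i).
\end{proof}

\subsection{Rapid switching}
\begin{proof}[Proof of Theorem \ref{real}]
By a diagonal argument, it suffices to prove the theorem for relaxed paths $(u_n,\rho_n,G_n)$ that approximate the given one in the following sense:
\begin{itemize}
\item $u_n-u$ has the support required of $w_n$, and $\rho_n(T)=0$ if $\rho(T)=0$;
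\item $\|u_n-u\|+|\rho_n-\rho|\to0$ uniformly;
\item $\NN(u_n)+\rho_n^2G_n\to\NN(u)+\rho^2G$ and $\sigma_n\to\sigma$ in $L^2$.
\end{itemize}
Recall that $0\in\GG$ and $|(G,u)|\le|Su|_\infty$. We may thus replace $G$ by $0$ where $\|G\|$ is large. We then approximate $\rho$ in $H^1$ by smooth functions positive on $(0,T)$, and $G$ in $L^2$ by step functions. So we may assume that $\rho$ is as in Lemma \ref{jet} and that
\[
G(t)=\sum_{j=1}^Ja_j(t)G_{\Gamma_j},
\]
where the $\Gamma_j$ are ellipses and the $a_j$ are positive step functions with sum $1$.

Any two of the ellipses are joined by a finite chain of ellipses in which consecutive members are strictly nested. To see this, cover a path between their centres by a chain of discs in $\OO$, and place a small circle in each overlap and around each of the two centres. Inserting such chains with small weights, we may assume that consecutive members of the cyclic list $\Gamma_1,\dots,\Gamma_J$ are strictly nested.

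Divide each interval on which the $a_j$ are constant into $n$ equal parts. Divide each part into $J$ consecutive pieces with lengths proportional to $a_1,\dots,a_J$. Let $e_j^n$ be the indicator of the union of the $j$th pieces. Then $e_j^n-a_j\to0$ weakly-$*$ in $L^\infty(0,T)$. Hence there are $k_j^n,l^n\in C_c^\infty(0,T)$, tending uniformly to zero, such that
\[
(k_j^n)'-\rho^2(e_j^n-a_j)\to0,\qquad (l^n)'-\sum_j(e_j^n-a_j)(G_{\Gamma_j},u)\to0\qquad\text{in }L^2(0,T).
\]
Choose $\phi_j\in\mathcal V$ close to $G_{\Gamma_j}$ in $\HH$, and set
\[
u_n=u-\sum_jk_j^n\phi_j,\qquad \rho_n=\rho\exp(l^n).
\]
On a $j$th piece, let $\Gamma^n(t)$ be the image of $\Gamma_j$ under the flow of $u_n$, started at the beginning of the piece.

The spatial derivatives of $u_n$ are bounded uniformly in $n$. Thus $\Gamma^n(t)$ is within $O(1/n)$ of $\Gamma_j$ in $C^4$. For large $n$, Lemma \ref{jet} applies to $(u_n,\rho_n,G_{\Gamma^n})$. At a switching time we take for $c_k$ the centre of the smaller of the two ellipses, and at the endpoints the centre of the ellipse in use. Moreover, $\sigma_n\to\sigma$ in $L^2(0,T)$, and
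\[
\NN(u_n)+\rho_n^2G_{\Gamma^n}-\NN(u)-\rho^2G=\rho^2\sum_j(e_j^n-a_j)(G_{\Gamma_j}-\phi_j)+o(1)
\]
in $L^2(0,T;\HH)$. Letting $\phi_j\to G_{\Gamma_j}$ finishes the proof.
\end{proof}

\subsection{States of equal energy}
As a first application, we show that the energy is the only obstruction to steering an ideal fluid by small forces, when the domain has no continuous symmetry.

\begin{theorem}\label{steer}
Suppose that $\OO$ is neither a disc nor a concentric annulus. Let $u^0,u^1\in\HH\cap C^\infty(\overline\OO)$ with $\|u^0\|=\|u^1\|$, and let $\varepsilon>0$. There are $T>0$ and a smooth flow $u$ with $u(0)=u^0$ and $u(T)=u^1$, such that $\partial_tu+B(u)$ has norm at most $3\varepsilon$ in both $L^1(0,T;\HH)$ and $L^2(0,T;\HH)$.
\end{theorem}
\begin{proof}
Take $\alpha=0$ and $f=0$. No nonzero rigid motion belongs to $\HH$, so \eqref{korn} and compactness give $\|p\|\le C|Sp|_\infty$. By Lemma \ref{supp}, $\GG$ contains a ball of $\HH$ centred at $0$.

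Let $v$ be the global smooth Euler solution with $v(0)=u^0$ (see \cite{Ka0}). Let $a:[0,T_1]\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ near $T_1$. Put $\tilde v(t)=v(\int_0^ta)$, and define
\[
u=a\tilde v,\qquad \rho^2=\varepsilon^2\min(t,1)^2+(1-a^2)\|u^0\|^2,\qquad \rho^2G=-a'\tilde v .
\]
If $T_1$ is large, we can make $|a'|$ so small that $G\in\GG$. By \eqref{rel}, $U=0$ and $\sigma=\varepsilon1_{(0,1)}$. Near $T_1$ we have $u=0$ and $\rho^2=\varepsilon^2+\|u^0\|^2$.

Do the same for $-u^1$, and reverse that path by $(u,\rho,G)(t)\mapsto(-u,\rho,G)(2T_1-t)$. The two paths join to a relaxed path on $[0,2T_1]$ from $u^0$ to $u^1$. It has $\rho(2T_1)=0$ and $U=0$, while $|\sigma|=\varepsilon$ on a set of measure $2$ and $\sigma=0$ elsewhere. Theorem \ref{real} gives the result.
\end{proof}

\section{The Inviscid Limit and Its Dual Problem}\label{s4}

Let $\YY$ be the convex set of pairs $(p,m)\in C^1([0,T];\HH\times\R)$ such that
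\begin{equation}\label{cone}
2|Sp(t)|_\infty\le a(t):=1+m'-2\alpha m-m^2/\kappa\qquad\text{for all }t .
\end{equation}
For $(p,m)\in\YY$ and $v\in\HH$, define $\WW(t,v)=(p,v)+\frac12m\|v\|^2$ and
\begin{align*}
\Ham(t,v)={}&\tfrac12\|v-u_d\|^2+(\partial_tp,v)+\tfrac12m'\|v\|^2+\int_\OO v\cdot(Sp)v\\
&+(f-\alpha v,p+mv)-\tfrac1{2\kappa}\|p+mv\|^2,\\
\Ham_T(v)={}&\tfrac12\|v-u^f\|^2-\WW(T,v).
\end{align*}
The quadratic part of $\Ham(t,\cdot)$ is $\frac12\int_\OO v\cdot(aI+2Sp)v$, which is nonnegative by \eqref{cone}. The \emph{dual functional} is
\[
\DD(p,m)=\WW(0,u_0)+\inf_{v\in L^2(0,T;\HH)}\int_0^T\Ham(t,v(t))\dd t+\inf_{v\in\HH}\Ham_T(v).
\]
It is concave, being an infimum of concave functions. We can now state our main result.

\begin{theorem}\label{main}
Assume Hypothesis \ref{hyp}. Let $\mu_n,\gamma_n>0$ and $\beta_n\ge0$ satisfy \eqref{regime}. Let $\JJ_n$ be the corresponding cost \eqref{cost}, and $J_n$ its infimum over admissible pairs. Then $\JJ_{\rm rel}$ is convex on $\XX$, and
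\[
\lim_{n\to\infty}J_n=J_*=\inf_{\XX}\JJ_{\rm rel}=\sup_{\YY}\DD .
\]
Moreover, there is a pair $(p,m)\in L^2_{\rm loc}((0,T];\HH\times\R)$, independent of $(\mu_n,\beta_n,\gamma_n)$, with the following property. Every sequence of admissible pairs with $\JJ_n(u_n,U_n)-J_n\to0$ satisfies
\begin{equation}\label{feedback}
\kappa U_n+p+mu_n\to0\quad\text{in }L^2(t_0,T;\HH)\text{ for every }t_0\in(0,T).
\end{equation}
\end{theorem}

The proof needs two lemmas. The first gives the lower bound, and the second excludes a duality gap.

\begin{lemma}\label{lower}
Let $(p,m)\in\YY$. If $u$ is a smooth flow and $U=\NN(u)-f$, then
\begin{equation}\label{id}
\tfrac12\|u-u_d\|^2+\tfrac\kappa2\|U\|^2+\frac{\dd}{\dd t}\WW(t,u)=\Ham(t,u)+\tfrac1{2\kappa}\|\kappa U+p+mu\|^2 .
\end{equation}
In particular, $\DD(p,m)\le J_*$. If \eqref{regime} holds and $(u_n,U_n)$ are admissible pairs with bounded costs, then
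\begin{equation}\label{idn}
\JJ_n(u_n,U_n)\ge\WW(0,u_0)+\Ham_T(u_n(T))+\int_0^T\Big(\Ham(t,u_n)+\tfrac1{2\kappa}\|\kappa U_n+p+mu_n\|^2\Big)\dd t-o(1).
\end{equation}
\end{lemma}
\begin{proof}
We have $(B(u),p+mu)=-\int_\OO u\cdot(Sp)u$. Differentiating $\WW(t,u)$ and completing the square gives \eqref{id}.

For admissible pairs with bounded costs, $U_n$ is bounded in $L^2(0,T;\HH)$, and so $u_n$ is bounded in $L^\infty(0,T;\HH)$. Also $\int_0^T\|\nabla u_n\|^2\le C/\gamma_n$. Since $r\le3$, Ladyzhenskaya's inequality and \eqref{regime} give
\begin{equation}\label{nodiss}
\mu_n\int_0^T\|\nabla u_n\|^2\dd t+\beta_n\int_0^T\!\!\int_\OO\big(1+|u_n|^{r+1}\big)\to0 .
\end{equation}
Thus the energy equality, tested with $m$, agrees with the inviscid one up to $o(1)$. It remains to prove the same for the momentum equation tested with $p$.

Near each component of $\partial\OO$, write $p=\nabla^\perp\phi$ with $\phi=0$ on that component. Let $\chi_0$ be a smooth function equal to $1$ near $0$ and to $0$ on $[1,\infty)$. Put
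\[
p_n=\nabla^\perp\big(\phi\,\chi_0(\operatorname{dist}(x,\partial\OO)/\mu_n)\big).
\]
This field is supported in the boundary layer $\OO_n$ of width $\mu_n$, and $p-p_n\in\VV$. By \eqref{korn} and Poincar\'e's inequality in the layer,
\[
|p_n|\le C,\qquad |Sp_n|\le C/\mu_n,\qquad \|\partial_tp_n\|\le C\|\partial_tp\|_{L^2(\OO_n)} .
\]
Hence $p_n\to0$ in $H^1(0,T;\HH)$. Test \eqref{cbf} with $p-p_n$. Since $u_n$ vanishes on $\partial\OO$,
\[
\Big|\int_\OO u_n\cdot(Sp_n)u_n\Big|\le C\mu_n\|\nabla u_n\|^2,
\]
\[
\mu_n|(\nabla u_n,\nabla(p-p_n))|=2\mu_n|(Su_n,S(p-p_n))|\le C\mu_n^{1/2}\|\nabla u_n\| .
\]
By \eqref{nodiss}, the time integrals of these terms and of the Forchheimer term tend to zero. So the integral of \eqref{id} over $(0,T)$ holds for $(u_n,U_n)$ up to $o(1)$. Dropping the enstrophy term from the cost gives \eqref{idn}.
\end{proof}

Let $\mathbb Y$ be the Hilbert space of pairs $y=(p,m)$ with norm given by
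\[
\|y\|_{\mathbb Y}^2=\int_0^T\big(\|p+mu_0\|^2+t^2m^2\big)\dd t .
\]

\begin{lemma}\label{dual}
The functional $\JJ_{\rm rel}$ is convex on $\XX$. There is a sequence $y_k\in\YY$, convergent in $\mathbb Y$, such that $\liminf_k\DD(y_k)\ge J_{\rm rel}:=\inf_\XX\JJ_{\rm rel}$.
\end{lemma}
\begin{proof}
\textbf{Step 1: A minimax argument.} For $x\in\XX$ and $y=(p,m)\in\mathbb Y$, put
\[
\QQ(x,y)=\frac1{2\kappa}\int_0^T\big(\|p+mu\|^2+m^2\rho^2\big)\dd t,
\]
\[
\LL(x,y)=\TT(x)-\int_0^T\big((U,p+mu)+m\rho\sigma\big)\dd t-\QQ(x,y).
\]
Since $\|u-u_0\|+\rho\le Ct$, the function $\LL(x,\cdot)$ is continuous and concave on $\mathbb Y$. For $x_0=(u_0,t,0)$ we have $\QQ(x_0,y)=\|y\|_{\mathbb Y}^2/(2\kappa)$. By \eqref{bal}, we can write $\LL=\int_0^T\Lambda\dd t+\Phi_{u^f}(x(T))$, where
\begin{align*}
\Phi_z(x)&=E-(u,z)+\tfrac12\|z\|^2,\\
\Lambda&=\Phi_{u_d}(x)-(\partial_tu+Z+\alpha u,p)-m(E'+2\alpha E)+(f,p+mu)\\
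&\quad-\tfrac1{2\kappa}\big(\|p\|^2+2m(p,u)+2m^2E\big).
\end{align*}
So $\LL$ is affine in $(u,E,Z)$.

Completing the squares gives $\LL(x,y)\le\JJ_{\rm rel}(x)$. Take $m=-\kappa\sigma/\rho$ on $\{\rho>1/k\}$, $m=0$ elsewhere, and $p=-\kappa U-mu$. Since $\sigma=0$ almost everywhere on $\{\rho=0\}$, we find $\sup_y\LL(x,y)=\JJ_{\rm rel}(x)$. In particular $\JJ_{\rm rel}$ is convex.

We use the lopsided minimax theorem \cite[Chapter 6, Section 2]{AE}. It states that $\max_y\inf_x\LL=\inf_x\sup_y\LL$ if $\LL$ is convex in $x$ on a convex set, is concave and weakly upper semicontinuous in $y$, and has weakly compact superlevel sets in $y$ for one value of $x$. We apply it with $u^f$ replaced by a field $z\in\mathcal V$. This gives $y\in\mathbb Y$ such that
\begin{equation}\label{saddle}
\int_0^T\Lambda\dd t+\Phi_z(x(T))\ge J^z_{\rm rel}\qquad\text{for all }x\in\XX,
\end{equation}
where $J^z_{\rm rel}$ is the relaxed value for the target $z$. Note that $(2J^z_{\rm rel})^{1/2}$ is $1$-Lipschitz in $z\in\HH$.

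\smallskip\noindent\textbf{Step 2: Smoothing in time.}
Extend $f$ and $u_d$ by zero for $t>T$. Extend $y$ to $(T,T+1/C_1]$ by $p=-z$ and $m=1+C_1(t-T)$. Let $x\in\XX$ and $0<h<\min(T,1/C_1)$. Let $x_h$ be the path on $[0,T+h]$ that equals $(u_0,0,0)$ on $[0,h]$ and $x(t-h)$ afterwards. Its restriction to $[0,T]$ belongs to $\XX$.

On $(T,T+h)$ we have $1\le m\le2$ and $|(Z,z)|\le2E|Sz|_\infty$. Along $x_h$ it follows that
\[
\Lambda+\frac{\dd}{\dd t}\big[\Phi_z+C_1(t-T)E\big]\ge C_1E-C(1+E)\ge-C,
\]
if $C_1$ is large, depending on $z$ but not on $x$ or $h$. The integral of $\Lambda$ along $x_h$ over $(0,h)$ does not depend on $x$, and it tends to zero with $h$. With \eqref{saddle}, we obtain
\[
\int_h^{T+h}\Lambda\dd t+\Phi_z(x(T))+C_1hE(T)\ge J^z_{\rm rel}-o(1)\qquad(h\to0),
\]
uniformly in $x$. Here the integral is along $x_h$, and $E(T)$ refers to $x$.

Put $y_h=y(\cdot+h)$. The left side differs from $\LL(x,y_h)$ only through the translation of $f$ and $u_d$, the replacement of $u^f$ by $z$, and the term $C_1hE(T)$. Translations are continuous in $L^2$, and $E(T)\le C(1+\TT(x))$. Given $\delta\in(0,1)$, we can therefore choose first $z$ and then $h_0>0$ so that
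\[
\LL(x,y_h)\ge J_{\rm rel}-\delta\big(1+\TT(x)+\QQ(x,y_h)\big)\qquad(x\in\XX,\ 0<h<h_0).
\]
Consequently,
\[
\LL(x,(1-\delta)y_h)=(1-\delta)\LL(x,y_h)+\delta\TT(x)+\delta(1-\delta)\QQ(x,y_h)\ge(1-\delta)(J_{\rm rel}-\delta).
\]
Average $(1-\delta)y_h$ against a smooth probability density compactly supported in $(0,h_0)$. By concavity, we get $y^\delta\in C^\infty([0,T];\HH\times\R)$ with
\begin{equation}\label{smooth}
\LL(x,y^\delta)\ge(1-\delta)(J_{\rm rel}-\delta)\qquad\text{for all }x\in\XX .
\end{equation}

\smallskip\noindent\textbf{Step 3: Conclusion.}
Write $y^\delta=(p,m)$ and integrate by parts in time. If $\rho(T)=0$, the terms of $\LL(x,y^\delta)$ containing $\rho$ are
\[
\int_0^T\rho^2\big(\tfrac12a-(G,p)\big)\dd t .
\]
By \eqref{smooth}, this is bounded below over all such $\rho$ and all constant $G\in\GG$. Hence $2(G,p(t))\le a(t)$ for all $t$ and $G$, and $y^\delta\in\YY$ by Lemma \ref{supp}. For $\rho=0$, the same integration by parts gives
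\[
\LL(x,y^\delta)=\WW(0,u_0)+\int_0^T\Ham(t,u)\dd t+\Ham_T(u(T)).
\]
The pairs $(u,u(T))$ arising from $\XX$ are dense in $L^2(0,T;\HH)\times\HH$, and the right side is continuous on this space. Therefore $\DD(y^\delta)\ge(1-\delta)(J_{\rm rel}-\delta)$.

Finally, \eqref{smooth} with $x=x_0$ shows that the $y^\delta$ are bounded in $\mathbb Y$. Take a weakly convergent sequence with $\delta\to0$. By Mazur's lemma, convex combinations of its tails converge strongly. Since $\DD$ is concave, they form the required sequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $x\in\XX$, and let $v=u+w_k$ be one of the smooth flows from Theorem \ref{real}. It vanishes on $\partial\OO$ and starts at $u_0$. So it is admissible for \eqref{cbf} with the control
\[
\NN(v)-f+\PP\big(-\mu_n\Delta v+\beta_n|v|^{r-1}v\big),
\]
and its cost tends to $\JJ_0(v)$ as $n\to\infty$. By \eqref{upper}, both $\limsup J_n$ and $J_*$ are at most $J_{\rm rel}$. By Lemma \ref{lower}, both $\liminf J_n$ and $J_*$ are at least $\sup\DD$. By Lemma \ref{dual}, $\sup\DD\ge J_{\rm rel}$. All these numbers therefore coincide.

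Let $(p,m)$ be the limit of the sequence $y_k=(p_k,m_k)$ from Lemma \ref{dual}. For asymptotically optimal pairs, \eqref{idn} gives
\[
\limsup_{n\to\infty}\int_0^T\|\kappa U_n+p_k+m_ku_n\|^2\dd t\le2\kappa\big(J_*-\DD(y_k)\big).
\]
The right side tends to zero as $k\to\infty$. Also $y_k\to(p,m)$ in $L^2(t_0,T;\HH\times\R)$, and $u_n$ is bounded in $L^\infty(0,T;\HH)$. This proves \eqref{feedback}.
\end{proof}

\begin{remark}
The condition $\mu+\beta=o(\gamma)$ enters only through \eqref{nodiss}, where the enstrophy term excludes anomalous dissipation. The upper bound holds whenever $\mu,\beta,\gamma\to0$. For $r=1$, a fixed $\beta$ can be included in $\alpha$. We make no claim about the limit when $\gamma=O(\mu)$, or when $r>1$ and $\beta>0$ is fixed.
\end{remark}

\section{A Necessary and Sufficient Condition of Global Optimality}\label{s5}

A \emph{smooth extremal} is a pair of smooth flows $(u,q)$ solving the first order optimality system of the inviscid problem:
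\begin{equation}\label{ext}
\left\{\begin{aligned}
\NN(u)&=f-q/\kappa,&u(0)&=u_0,\\
-\partial_tq-2\PP\big((Sq)u\big)+\alpha q&=u-u_d,\qquad&q(T)&=u(T)-u^f .
\end{aligned}\right.
\end{equation}
Solve the Riccati equation \eqref{ric} backwards from $T$. Its right side is locally Lipschitz in $m$ and is at least $m^2/(2\kappa)-C$. So either the solution exists on $[0,T]$, or it tends to $-\infty$ as $t$ decreases to some $t_0\in[0,T)$.

\begin{theorem}\label{jacobi}
Assume Hypothesis \ref{hyp}, and let $(u,q)$ be a smooth extremal. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $u$ is globally optimal, that is, $\JJ_0(u)=J_*$.
\item[(b)] There is $\delta>0$ such that $\JJ_0(v)\ge\JJ_0(u)$ for every smooth flow $v$ with $v(0)=u_0$ and $\|\NN(v)-\NN(u)\|_{L^2(0,T;\HH)}<\delta$.
\item[(c)] The solution of \eqref{ric} exists on $(0,T]$.
\end{enumerate}
If the solution exists on $[0,T]$, then every sequence of asymptotically optimal pairs in Theorem \ref{main} satisfies $u_n\to u$ and $U_n\to-q/\kappa$ in $L^2(0,T;\HH)$.
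\end{theorem}
\begin{proof}
Clearly (a) implies (b).

\smallskip\noindent\emph{(c) implies (a).}
For any $C^1$ function $m$ with $m(T)=1$, put $p=q-mu$. Then $p(T)=-u^f$, so $\Ham_T$ is constant. Since $2\PP((Su)u)=B(u)$, the gradient of $\Ham(t,\cdot)$ at $u(t)$ is
\begin{equation}\label{crit}
\big[u-u_d+\partial_tq+2\PP((Sq)u)-\alpha q\big]-m\big[\NN(u)-f+q/\kappa\big]=0 .
\end{equation}
If $m$ solves \eqref{ric}, then \eqref{cone} holds with equality. Thus $u(t)$ minimizes the convex function $\Ham(t,\cdot)$.

Let $v$ be a smooth flow with $v(0)=u_0$. Integrate \eqref{id} over $(t,T)$ for $v$ and for $u$. The square in \eqref{id} vanishes for $u$. Hence the cost of $v$ on $(t,T)$, terminal term included, minus that of $u$ is at least
\[
\WW(t,v)-\WW(t,u)=(q,v-u)+\tfrac12m\|v-u\|^2 .
\]
Whenever $m$ is below a large negative constant, it stays so at earlier times and $(-1/m)'\ge1/(4\kappa)$. Existence on $(0,T]$ therefore implies $m(t)\ge-C/t$. As $\|v(t)-u(t)\|=O(t)$, letting $t\to0$ gives $\JJ_0(v)\ge\JJ_0(u)$.

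\smallskip\noindent\emph{(b) implies (c).}
Suppose that $m(t)\to-\infty$ as $t\downarrow t_0>0$. For a relaxed path $(u,\rho,G)$, we have
\begin{equation}\label{second}
\JJ_{\rm rel}(u,\varepsilon\rho,G)=\JJ_0(u)+\varepsilon^2\mathscr S+O(\varepsilon^4),\qquad
\mathscr S=\int_0^T\omega\dd t+\tfrac12\rho(T)^2,
\end{equation}
where $\omega=\frac12\rho^2+\frac\kappa2\sigma^2-\rho^2(G,q)$. On $(t_0,T]$, equations \eqref{rel} and \eqref{ric} give
\begin{equation}\label{sq}
\omega+\frac{\dd}{\dd t}\big(\tfrac12m\rho^2\big)=\rho^2\big[|S(q-mu)|_\infty-(G,q-mu)\big]+\tfrac1{2\kappa}(\kappa\sigma+m\rho)^2 .
\end{equation}

Fix $t_1\in(t_0,T)$. On $[0,t_1]$ take $\rho=t/t_1$ and $G=0$. This part contributes to $\mathscr S$ at most a constant independent of $t_1$. On $[t_1,T]$, define $\rho$ by the linear equation $\kappa\sigma+m\rho=0$ with $\rho(t_1)=1$. Since $|(G,u)|\le|Su|_\infty$, the function $\rho$ is bounded independently of $G$.

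Take a dense sequence in $\GG$, and let $G(t)$ maximize $(G,q-mu)$ among its first $k$ terms. By Lemma \ref{supp} and dominated convergence, the integral of the right side of \eqref{sq} over $(t_1,T)$ is at most $1$ for large $k$. Therefore $\mathscr S\le C+\frac12m(t_1)$, which is negative when $t_1$ is close to $t_0$.

Apply Theorem \ref{real} to $(u,\varepsilon\rho,G)$ with $\varepsilon$ small. By \eqref{upper} and \eqref{second}, we obtain smooth flows with cost less than $\JJ_0(u)$. Their controls are within $O(\varepsilon)$ of $\NN(u)-f$ in $L^2(0,T;\HH)$. This contradicts (b).

\smallskip\noindent\emph{Convergence.}
Suppose that $m$ exists on $[0,T]$. By continuous dependence, it still does if a small $\delta>0$ is added to the right side of \eqref{ric}. With this new $m$ and $p=q-mu$, we have $(p,m)\in\YY$. By \eqref{crit},
\[
\Ham(t,v)\ge\Ham(t,u)+\tfrac\delta2\|v-u\|^2 .
\]
Now \eqref{id} and \eqref{idn} yield
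\[
\JJ_n(u_n,U_n)\ge\JJ_0(u)+\int_0^T\Big(\tfrac\delta2\|u_n-u\|^2+\tfrac1{2\kappa}\|\kappa U_n+q+m(u_n-u)\|^2\Big)\dd t-o(1).
\]
The left side tends to $J_*=\JJ_0(u)$, and the assertion follows.
\end{proof}

\begin{remark}
Both alternatives occur, and coercivity of the usual second variation does not imply (b). Take $\alpha=0$, $\kappa=1$ and $u_0=0$. Choose $\phi\in C_c^\infty(\R^2;\R^2)$ divergence free, with $2|S\phi|_\infty=1+k^2$ and $k>0$. Let $c(t)$ run along a segment in $\OO$ at constant nonzero speed. For small $\delta>0$, put
\[
q(t,x)=\delta\,\phi\big((x-c(t))/\delta\big),\qquad f=q,\qquad u_d=\partial_tq,\qquad u^f=-q(T).
\]
Then $(0,q)$ is a smooth extremal, and \eqref{ric} reads $m'=m^2+k^2$. By Theorem \ref{jacobi}, keeping the fluid at rest is optimal if and only if
\[
kT\le\frac\pi2+\arctan\frac1k .
\]
On the other hand, for a smooth flow $v$ with $v(0)=0$, the coefficient of $\varepsilon^2$ in $\JJ_0(\varepsilon v)$ is
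\[
\int_0^T\Big(\tfrac12\|v\|^2+\tfrac12\|\partial_tv\|^2+\int_\OO v\cdot(Sq)v\Big)\dd t+\tfrac12\|v(T)\|^2 .
\]
We have $|v(t,x)|^2\le T\int_0^T|\partial_tv(t',x)|^2\dd t'$ and $\sup_x\int_0^T|Sq|\dd t=O(\delta)$. Hence, for any $k$ and $T$, this coefficient is at least $\frac14\int_0^T\|\partial_tv\|^2\dd t$ once $\delta$ is small. A linearized perturbation of the rest state cannot cheaply follow the moving region where $Sq$ is large, whereas a jet can.
\end{remark}

\end{document}
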